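# Stability Regions and Limit Laws of Stochastic Recursive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the long-run behavior of the constant stepsize Gelfand–Mitter recursion can depend on its stepsize and noise level. The possible pairs of stability and transience regions are exactly the pairs of disjoint $F_\sigma$ sets. Over a parameter window of any prescribed relative width, the limit law can approximate any continuous family of laws. Both effects are produced by uniformly small changes of the potential. In particular, the strong approximation theorem of Borkar and Mitter fails if stability is assumed only for each stepsize separately.

**Key Words.** Stochastic algorithms, unadjusted Langevin algorithm, stability regions, ratchets, Kullback–Leibler divergence.

## 1. Introduction

Borkar and Mitter (Ref. 1) considered a constant stepsize form of the global optimization algorithm of Ref. 2,

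$$X_{k+1}=X_k+a(h(X_k)+M_k)+\sqrt a\,bW_k. \tag{1}$$

The drift $h:R^d\to R^d$ is bounded and Lipschitz, the $M_k$ are martingale differences, and the $W_k$ are i.i.d. $N(0,I)$. They compared (1) with the diffusion

$$dX(t)=h(X(t))\,dt+b\,dW(t). \tag{2}$$

When $h=-\nabla U$, the invariant law $\eta_b$ of (2) has density proportional to $e^{-2U/b^2}$. Their theorem asserts that, for small $a$, the Kullback–Leibler divergence $D(\eta_b\|\mathcal L(X_n))$ is eventually small. They assume that (1) is *stable*, meaning that the laws $\mathcal L(X_n)$ are tight, and they stress that no tightness is imposed as $a\to0$.

This suggests a question. For one fixed drift, what does the long-run behavior of (1) at some values of $(a,b)$ imply about its behavior at others? For instance, does stability persist when $a$ is reduced? If the limit law stays the same over many halvings of $a$, is it close to $\eta_b$?

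We show that there is essentially no such implication, even for a smooth gradient drift and $M_k=0$.

First, the sets of $(a,b)$ at which (1) is stable and transient are always disjoint $F_\sigma$ sets, and every such pair occurs (Theorem 4.1). Any potential whose Lipschitz gradient vanishes at infinity can be given any such pair by a perturbation that is small together with its derivatives. One special case is a recursion that is stable for all $(a,b)$, but whose limiting divergence from $\eta_b$ tends to infinity as $a\to0$.

Second, the limit law is as free as the stability region, and this holds for Gaussian tails too. Fix a compact set of parameters and assign to each point a law on $R^d$, continuously. After a common rescaling of the stepsizes, one uniformly small, compactly supported perturbation of $U$ makes the algorithm approximate all these laws, each at its own parameter value (Theorem 4.2 and Corollary 4.2). For a dense class of families the approximation holds in the strong sense of Ref. 1. The stepsizes involved are arbitrarily small compared with the inverse Lipschitz constant of the drift.

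Earlier work gives criteria for stability or accuracy, and individual counterexamples. Roberts and Tweedie (Ref. 3) classified potentials with regular power tails, for which the stable stepsizes form an interval starting at zero, possibly empty; see also Refs. 4 and 5. Loss of ergodicity through roundoff is studied in Ref. 6. The bias has an expansion as $a\to0$ under suitable hypotheses (Ref. 7), and admits time-uniform bounds under a log-Sobolev inequality (Refs. 8 and 9). For essentially any target with a Hölder gradient, a suitable stepsize and a suitable finite number of steps achieve any accuracy (Ref. 10). Theorem 4.1 shows that this last result has no time-uniform counterpart. Kong and Tao (Ref. 11) showed that a small, fast ripple in a potential can act as noise on deterministic gradient descent. We know of no earlier description of the possible stability regions or families of limit laws.

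Our ripples act as a drift. A nonreversible dynamics in an asymmetric periodic potential can have a nonzero mean velocity. This ratchet effect, and the use of two harmonics to produce it, are familiar in physics (Ref. 12). The new point is that, up to a small positive factor, the velocity produced by (1) can approximate an arbitrary continuous function of $(a,b)$. We combine this with standard tools: correctors and perturbed Liapunov functions (Ref. 13), Lamperti's criteria (Ref. 14), and coupling by change of measure (Refs. 15 and 16).

Section 2 collects the background, Section 3 studies the velocity, and Section 4 contains the two constructions.

## 2. Preliminaries

Write $Q=(0,\infty)^2$, $p=(a,b)\in Q$, and $s=ab^2$. From now on $M_k=0$, so that

$$X_{k+1}=X_k+ah(X_k)+\sqrt s\,W_k, \tag{3}$$

with $h$ Lipschitz. We shall take $h=h_0-\nabla V$, where $V$ is to be constructed. The given drift $h_0$ will satisfy one of the following hypotheses.

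**(H1)** $h_0$ is Lipschitz and $h_0(x)\to0$ as $|x|\to\infty$.

**(H2)** $h_0=-\nabla U$, where $U\in C^2$ has bounded Hessian, $\langle x,\nabla U(x)\rangle\to\infty$ as $|x|\to\infty$, and $|\nabla U|^2\le C(1+|\langle x,\nabla U\rangle|)$.

The potential $(1+|x|^2)^{\beta/2}$ satisfies (H1) for $\beta<1$ and (H2) for $0<\beta\le2$. Under (H2), every $\eta_b$ has moments of all orders.

Put
$$\mathcal Aw(x)=E_xw(X_1)-w(x),\qquad \tau_r=\min\{k\ge1:|X_k|\le r\}.$$
The chain (3) has a continuous positive transition density. It is therefore irreducible and aperiodic, and compact sets are small. We use the following known facts; the first three are from Ref. 17, Chapters 8–14.

**(F1)** The chain is transient if $E_0\sum_k1\{|X_k|\le1\}<\infty$, and recurrent otherwise.

**(F2)** It is stable if and only if it has an invariant probability $\pi_p$. In that case it is recurrent, $\pi_p$ has a positive density, and $\mathcal L(X_n)\to\pi_p$ in total variation for every initial law. Moreover, $\int_{|x|\le r}E_x\tau_r\,\pi_p(dx)=1$ for all $r>0$.

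**(F3)** Suppose that $w\ge0$ is locally bounded and $\mathcal Aw\le C-F$, where $F$ is bounded below and tends to infinity at infinity. Then the chain is stable and $\int F\,d\pi_p\le C$.

**(F4)** For Lipschitz $h$, a probability measure that annihilates $\frac{b^2}2\Delta\varphi+\langle h,\nabla\varphi\rangle$ for all $\varphi\in C_c^\infty$ is the unique invariant law of (2). See Ref. 18, Theorem 4.9.17, for invariance; uniqueness follows from nondegeneracy.

**(F5)** If $W(\cdot)$ is a Brownian motion in some filtration and $\beta$ is progressively measurable, then $D(\mathcal L(W+\int_0^\cdot\beta\,dt)\|\mathcal L(W))\le\frac12E\int|\beta|^2dt$ (Ref. 19, Proposition 1).

**Lemma 2.1.** If $h$ is bounded, the sets of $p$ at which (3) is stable and transient are disjoint $F_\sigma$ subsets of $Q$.

**Proof.** Disjointness follows from (F2). By Scheffé's lemma, the law of $(X_1,\dots,X_k)$ is continuous in total variation as a function of the starting point and of $p$. The sum in (F1) is thus lower semicontinuous in $p$, so the set where it is finite is $F_\sigma$.

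It remains to show that the set of stable $p$ with $\pi_p(|x|\le1)\ge1/m$ is closed in $Q$. Let $p_i$ in this set converge to $p\in Q$, and let $\pi$ be a vague limit point of $\pi_{p_i}$. It has mass at most one and gives the closed unit ball mass at least $1/m$. For $\varphi\in C_c$, the functions $E_x\varphi(X_1)$ vanish at infinity and converge uniformly as $p_i\to p$. Hence $\pi$ is invariant at $p$, and normalizing it proves the claim. □

The next lemma is a form of Lamperti's criteria.

**Lemma 2.2.** Let $h$ be bounded, and let $w$ be measurable with $w(x)-|x|$ bounded.

(i) If $|x|\mathcal Aw(x)\to-\infty$ as $|x|\to\infty$, then (3) is stable.

(ii) If $|x|\mathcal Aw(x)\to+\infty$, then (3) is transient and $E_x\tau_r=\infty$ for all $x,r$.

**Proof.** Add a constant so that $w\ge1$. Each moment of $\zeta=w(X_1)-w(x)$ is bounded in $x$. For (i), apply (F3) to $\mathcal A(w^2)=2w\mathcal Aw+E_x\zeta^2$.

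For (ii), use
$$\frac1{w+\zeta}=\frac1w-\frac\zeta{w^2}+\frac{\zeta^2}{w^2(w+\zeta)},\qquad \frac w{w+\zeta}\le1+|\zeta|.$$
These give $\mathcal A(1/w)\le w^{-3}(C-w\mathcal Aw)<0$ outside a ball. Transience follows from Ref. 17, Theorem 8.0.2, applied to $1-1/w$. For large $r$ and $|x|>r$, optional stopping gives $P_x(\tau_r<\infty)\le(r+C)/w(x)$. From any point, one step reaches with positive probability the region where this bound is below $1/2$. □

## 3. Mean Velocity in a Periodic Field

Fix odd integers $m_j\ge3$ and positive rationals $k_j$, $j\ge1$, with $(m_1,k_1)=(3,1)$ and the following two properties. For each odd $m\ge3$, the set $\{k_j:m_j=m\}$ is dense in $(0,\infty)$. For finitely supported integer sequences $(l_j)$,

$$\sum_jl_jk_j=0\ \text{ and }\ |l_j|\le m_j^2\ \text{ for all }j\quad\Longrightarrow\quad l_j=0\ \text{ for all }j. \tag{4}$$

To arrange this, list all pairs consisting of an odd $m\ge3$ and an open interval in $(0,\infty)$ with rational endpoints. Choose the $k_j$ successively in these intervals. At each stage, (4) excludes only finitely many values.

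Regard $u\in R^J$ as a sequence padded with zeros, and set
$$g(u,y)=\sum_ju_j[\cos k_jy+\cos(m_j-1)k_jy],\qquad v(u,y)=-\int_0^yg(u,y')\,dy'.$$
For fixed $J$, these are trigonometric polynomials with a common period. Consider the scalar chain

$$Y_{k+1}=Y_k+ag(u,Y_k)+\sqrt s\,W_k. \tag{5}$$

**Lemma 3.1.** There are a number $c(u,p)$ and a periodic function $\chi(u,\cdot)$, also depending on $p$, such that

$$E_y[Y_1+\chi(u,Y_1)]=y+\chi(u,y)+c(u,p). \tag{6}$$

For $u,u'$ in a bounded subset of $R^J$ and $p$ in a compact subset of $Q$,

$$|\chi(u,y)|+|\partial_y\chi(u,y)|\le C|u|,\qquad |\chi(u,y)-\chi(u',y)|\le C|u-u'|. \tag{7}$$

**Proof.** Let $P_u$ be the transition operator of (5) on continuous periodic functions, and let $\Pi$ denote the mean over a period. The operator $P_u$ is compact and has a strictly positive kernel on the circle. Let $\mu_u$ be its invariant law, and put $B_u=I-P_u+\Pi$, so that $\mu_uB_u=\Pi$.

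If $B_uf=0$, then $\Pi f=0$ and $P_uf=f$, whence $f=0$. By the Fredholm alternative, $B_u$ is invertible. Set
$$\chi=B_u^{-1}(ag),\qquad c=\Pi\chi=\mu_u(ag).$$
Then $\chi=ag-c+P_u\chi$, which is (6). By uniqueness, $\chi$ and $c$ do not depend on which period is used.

In operator norm, $P_u$ is smooth in $u$, with derivatives continuous in $(u,p)$. This gives the second bound in (7), and also $|\chi|\le C|u|$, since $\chi(0,\cdot)=0$. Differentiating the Gaussian kernel in $\chi=ag-c+P_u\chi$ bounds $\partial_y\chi$. □

We call $c$ the *velocity*. For $t\in R^J$, let $\hat t$ be the vector of real roots $\hat t_j=t_j^{1/m_j}$. In the coordinates $t$, the velocity is linear to first order.

**Lemma 3.2.** Let $F_m(s)$ be the Taylor coefficient of $\epsilon^m$ in the velocity of the chain

$$Y_{k+1}=Y_k+\epsilon[\cos Y_k+\cos(m-1)Y_k]+\sqrt s\,W_k. \tag{8}$$

Put $f_j(p)=a^{m_j}k_j^{m_j-1}F_{m_j}(k_j^2s)$ and $f(t,p)=\sum_jt_jf_j(p)$. As $t\to0$ in $R^J$,
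$$c(\hat t,p)=f(t,p)+o(|t|),$$
uniformly for $p$ in compact sets.

**Proof.** Replace the coefficients $u_j/2$ of the $4J$ exponentials in $g$ by independent complex variables. The Gaussian kernel is entire in these variables. Hence $c=\Pi B^{-1}(ag)$ is holomorphic and bounded near zero, uniformly for $p$ in a compact set.

Translating $g$ does not change $c$, so every monomial in its Taylor series has total frequency zero. Also, $g(u,\cdot)$ is even, so the reflection $y\mapsto-y$ gives $c(-u,p)=-c(u,p)$.

Suppose that $\prod_ju_j^{n_j}$ occurs in $c(u,p)$ and that $\sum_jn_j/m_j\le1$. It comes from a product of exponentials of total frequency zero. In that product, let $\alpha_j$ be the number of factors of frequency $k_j$ minus the number of frequency $-k_j$. Define $\beta_j$ in the same way for $\pm(m_j-1)k_j$. Since $n_j\le m_j$, condition (4) gives
$$\alpha_j+(m_j-1)\beta_j=0\quad\text{for every }j.$$
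Some $n_j$ is odd, because $c$ is odd. As $n_j\equiv\alpha_j+\beta_j\pmod2$, this forces $\beta_j\ne0$. Then $n_j\ge|\alpha_j|+|\beta_j|\ge m_j$, so the monomial is $u_j^{m_j}$.

Every other monomial that occurs has $\sum_jn_j/m_j>1$, and is therefore $o(|t|)$ at $u=\hat t$. So is the Taylor remainder after degree $\max_{j\le J}m_j$. Finally, setting the other coordinates to zero and rescaling $Y$ by $k_j$ shows that the coefficient of $u_j^{m_j}$ is $f_j$. □

**Lemma 3.3.** For every compact $K\subset Q$, the span of the $f_j$ is dense in $C(K)$.

**Proof.** We first examine $F_m$ for odd $m\ge3$. Write $g_m(y)=\cos y+\cos(m-1)y$, $q=e^{-s/2}$, and $\rho_l=q^{l^2}/(1-q^{l^2})$. Let $\phi_l=Ee^{ilY}$ under the invariant law of (8) on the circle. These numbers are analytic in $\epsilon$, because that law is $\Pi B^{-1}$. Stationarity gives

$$\phi_0=1,\qquad \phi_l=\rho_lE\big[e^{ilY}(e^{il\epsilon g_m(Y)}-1)\big]\quad(l\ne0). \tag{9}$$

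By induction on the order, each Taylor coefficient of $\phi_l$, $l\ne0$, is $\rho_l$ times a polynomial in finitely many $\rho_{l'}$. The velocity is $\epsilon\,\mathrm{Re}(\phi_1+\phi_{m-1})$. Thus $F_m$ is continuous, is $O(s^{-A})$ at zero for some $A$, and satisfies
$$F_m(s)=\frac{i^{m-1}}{(m-1)!}\,\Pi(e^{iy}g_m^{m-1})\,q+O(q^2)\qquad(s\to\infty).$$
The mean on the right is positive. Indeed, $g_m$ has nonnegative Fourier coefficients, and $-1=(m-2)\cdot1-(m-1)$ is a sum of $m-1$ of its frequencies. Hence $F_m\not\equiv0$. Its Mellin transform $\tilde F_m(z)=\int_0^\infty\lambda^{z-1}F_m(\lambda)\,d\lambda$ is therefore holomorphic and not identically zero on $\mathrm{Re}\,z>A$.

Let $\nu$ be a finite signed measure on $K$ that annihilates every $f_j$. By the density of the frequencies,
$$\int a^mF_m(\lambda s)\,d\nu=0\qquad\text{for all }\lambda>0\text{ and all odd }m\ge3.$$
Integration against $\lambda^{z-1}d\lambda$ yields $\tilde F_m(z)\int a^ms^{-z}d\nu=0$. The second factor is entire, so it vanishes identically. In particular, $a^3\nu$ annihilates all polynomials in $(a^2,s)$. These separate the points of $K$, so $\nu=0$ by the Stone–Weierstrass theorem. The Hahn–Banach theorem completes the proof. □

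We now transfer (6) to a slowly modulated radial field in $R^d$.

**Lemma 3.4.** Let $u:[0,\infty)\to R^J$ be Lipschitz, with $|u(r)|\le C_0$ and $|u'(r)|\le C_0/r$ a.e. Put $w(x)=|x|+\chi(u(|x|),|x|)$. Suppose that at a point $x=re$, with $r\ge1$ and $|e|=1$,
$$h(x)=g(u(r),r)e+z,\qquad |z|\le1.$$
Then, for $p$ in a compact set $K$,
$$|\mathcal Aw(x)-c(u(r),p)-a\langle z,e\rangle|\le C(|u(r)||z|+1/r),$$
where $C$ depends only on $J,C_0,K,d$.

**Proof.** The variable $Y=r+ag(u(r),r)+\sqrt s\langle e,W_0\rangle$ is one step of (5) from $r$, and
$$0\le|X_1|-Y-a\langle z,e\rangle\le|X_1-x|^2/(2r).$$
For all $r'\ge0$ we have $|u(r')-u(r)|\le4C_0|r'-r|/r$, as one sees by treating $r'\ge r/2$ and $r'<r/2$ separately. By (7), replacing $\chi(u(|X_1|),|X_1|)$ by $\chi(u(r),Y)$ thus costs at most $C(|u(r)||z|+1/r)$ in mean. Now apply (6). □

## 4. Main Results

We begin with the converse of Lemma 2.1.

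**Theorem 4.1.** Assume (H1). Let $S,T\subset Q$ be disjoint $F_\sigma$ sets, let $N:Q\to(0,\infty)$ be continuous, and fix an integer $l\ge2$ and $\delta>0$. There is a radial $V\in C^\infty(R^d)$ with the following properties.

(i) $V$ vanishes on the unit ball, $\|V\|_{C^l}\le\delta$, and $V$ and all its derivatives tend to zero at infinity.

(ii) With $h=h_0-\nabla V$, the chain (3) is stable for $p\in S$, transient for $p\in T$, and null recurrent for all other $p$.

(iii) $\pi_p(|x|\le N(p))\le e^{-N(p)}$ for every $p\in S$.

**Proof.** We encode $S$ and $T$ in a sequence of velocity profiles, and place the corresponding ripples on successive annuli.

*Step 1. The profiles.* Write $S=\bigcup_{m\ge0}S_m$ and $T=\bigcup_{m\ge0}T_m$ as increasing unions of compact sets, with $S_0=T_0=\emptyset$. On $O_m=Q\setminus(S_m\cup T_m)$, put
$$\omega_m(p)=|p|+1/\mathrm{dist}(p,R^2\setminus O_m).$$
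Let $\Lambda:R\to[0,1]$ be continuous, equal to $1$ on $[0,1]$, and zero outside $(-1,2)$. The functions $\Lambda(\omega_m-i)$, for integers $m,i\ge0$, have compact support in $O_m$. Extend them by zero and enumerate them as $\theta_1,\theta_2,\dots$.

Choose continuous $H_j:Q\to[-1,1]$ equal to $-1$ on $S_j$ and to $1$ on $T_j$. Set
$$G_{2j-1}=(1-\theta_j)H_j-\theta_j,\qquad G_{2j}=(1-\theta_j)H_j+\theta_j.$$
Take compact sets $K_n\uparrow Q$ with $K_{2j-1}\supset\mathrm{supp}\,\theta_j$, and let $K_n^\pm=\{p\in K_n:G_n(p)=\pm1\}$.

At a point of $S\cup T$, only finitely many $\theta_j$ are nonzero. At a point of $O_m$, one of the functions $\Lambda(\omega_m-i)$ equals one. Consequently:

(a) each $p\in S$ lies in $K_n^-$ for all large $n$, and each $p\in T$ lies in $K_n^+$ for all large $n$;

(b) each $p\notin S\cup T$ lies in infinitely many $K_n^-$ and in infinitely many $K_n^+$;

(c) each $p\in Q=O_0$ lies in some $K_n^+$.

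*Step 2. The ripples.* Put $t^0=0$. By Lemma 3.3, choose finitely supported $t^n$ with $|f(t^n,\cdot)-G_n|\le1/4$ on $K_n$. By Lemmas 3.1 and 3.2, choose $\epsilon_0=\epsilon_1\ge\epsilon_2\ge\dots>0$ so that the following holds for each $n\ge1$. If $0<\epsilon\le\epsilon_n$, $t$ lies on the segment $[t^{n-1},t^n]$, $p\in K_n$, and $u=\widehat{\epsilon t}$, then

$$|c(u,p)-\epsilon f(t,p)|\le\frac\epsilon4,\qquad |\chi(u,\cdot)|\le1,\qquad \|v(u,\cdot)\|_{C^{l+n+1}}\le\frac\delta{2n+2}. \tag{10}$$

Take the image under $t\mapsto\hat t$ of the polygonal path
$$\epsilon_{n-1}t^{n-1}\ \to\ \epsilon_nt^{n-1}\ \to\ \epsilon_nt^n.$$
It has a $C^\infty$ parametrization $\Gamma_n$ on $R$ that is constant on $(-\infty,1]$ and on $[2,\infty)$. To obtain one, cut the path at its corner and wherever a coordinate changes sign. Traverse each piece using
$$\lambda(\tau)=\frac{e^{-1/\tau}}{e^{-1/\tau}+e^{-1/(1-\tau)}},\qquad 0<\tau<1.$$
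All roots of $\lambda$ and of $1-\lambda$ are smooth on $[0,1]$, with all derivatives vanishing at the endpoints.

For $p\in K_{n-1}$, (10) gives $|\chi|\le1$ along $\Gamma_n$. It also gives

$$\pm c(\Gamma_n(\tau),p)\ge\epsilon_n/2 \tag{11}$$

for all $\tau$ if $p\in K_{n-1}^\pm\cap K_n^\pm$, and for $\tau\ge2$ if $p\in K_n^\pm$.

*Step 3. The annuli.* For radii with $R_1\ge2$ and $R_{n+1}\ge8R_n$, put $V=0$ on $|x|\le R_1$ and

$$V(x)=v(\Gamma_n(|x|/R_n),|x|),\qquad R_n\le|x|\le R_{n+1}. \tag{12}$$

The same formula then holds on $2R_{n-1}\le|x|\le R_n$, so $V$ is smooth. Let $V_n$ be the function obtained by taking $R_{n+1}=\infty$, and let
$$w_n(x)=|x|+\chi(\Gamma_n(|x|/R_n),|x|).$$

We choose the radii successively. First, take $R_n\ge n/\epsilon_n$ so large that $r\mapsto v(\Gamma_n(r/R_n),r)$ has $C^{l+n}$ norm at most $\delta/n$. This is possible by (10). It gives (i), after dividing $\delta$ at the outset by a constant depending on $l$ and $d$.

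Second, require that the chain with drift $h_0-\nabla V_n$ satisfy

$$|\mathcal Aw_n(x)-c(\Gamma_n(|x|/R_n),p)|\le\frac{\epsilon_n}8,\qquad P_x\Big(|X_1-x|\ge\frac{R_n}4\Big)\le\frac{\epsilon_n}{16} \tag{13}$$

for $|x|\ge R_n/2$ and $p\in K_n$. Both bounds hold for large $R_n$. For the first, apply Lemma 3.4 with $C_0$ independent of $R_n$ and $z=h_0(x)+O(1/R_n)$, and use (H1). The second follows from Markov's inequality.

Third, we make each annulus wide. By (11), (13), and Lemma 2.2, the chain with drift $h_0-\nabla V_n$ is stable on $K_n^-$ and has infinite mean return times on $K_n^+$. Put
$$N_n=\max\Big(n,\max_{K_n}N\Big),\qquad \sigma_R=\min\{k:k\ge R\text{ or }|X_k|>R\}.$$
We require $R=R_{n+1}$ to exceed $N_n$ and to satisfy

$$E_0\sum_{k<\sigma_R}1\{|X_k|\le1\}\ge n\qquad(p\in K_n^-), \tag{14}$$

$$E_x[\tau_{N_n}\wedge\sigma_R]\ge e^{N_n}\qquad(p\in K_n^+,\ |x|\le N_n). \tag{15}$$

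The left sides are continuous on these compact sets and increase pointwise to infinity with $R$. Hence every large $R$ will do. They involve the drift only on $|x|\le R_{n+1}$, so (14) and (15) remain true for the final drift $h_0-\nabla V$.

*Step 4. Verification.* Let $p\in S\cup T$. Use the lower sign for $S$ and the upper sign for $T$. By (a), there is $n_0$ with $p\in K_{n-1}^\pm\cap K_n^\pm$ for all $n\ge n_0$. Define $w=w_n$ on $R_n\le|x|<R_{n+1}$ for $n\ge n_0$, and $w=|x|$ elsewhere. Then $|w(x)-|x||\le1$ everywhere.

Let $n>n_0$ and $R_n/2\le|x|\le R_{n+1}/2$. The functions $w$ and $w_n$ agree within distance $R_n/4$ of $x$, and differ by at most $2$ everywhere. Thus (11) and (13) give $\pm\mathcal Aw(x)\ge\epsilon_n/4$, and hence
$$\pm|x|\mathcal Aw(x)\ge n/8.$$
Lemma 2.2 yields stability on $S$ and transience on $T$.

If $p\in K_n^+$ and $\pi_p$ exists, then (F2) and (15) give
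$$\pi_p(|x|\le N_n)\le e^{-N_n}.$$
Together with (c), this proves (iii). For $p\notin S\cup T$, property (b) would make this bound hold for infinitely many $n$, so no invariant probability exists. By (b), (14), and (F1), the chain is nevertheless recurrent. □

**Corollary 4.1.** In every dimension there is a smooth potential $U$ with the following properties. Its gradient is bounded and Lipschitz, every $\eta_b$ has all moments, $\eta_b\to\delta_0$ as $b\to0$, and (3) with $h=-\nabla U$ is stable for every $(a,b)$. Yet, for every $b$ and every initial law,
$$\lim_{a\to0}\ \liminf_{n\to\infty}D(\eta_b\|\mathcal L(X_n))=\infty.$$

**Proof.** Perturb $(1+|x|^2)^{1/4}$ by Theorem 4.1, with $S=Q$, $T=\emptyset$, $N=1/a$, and $\delta=1/10$. The origin remains the unique global minimum, and the assertions about $\eta_b$ follow. For every set $A$,
$$D(\eta\|\mu)\ge\eta(A)\log(1/\mu(A))-\log2.$$
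Take $A=\{|x|\le1/a\}$. By (iii) and (F2), the lower limit is at least $\eta_b(A)/a-\log2$. □

This example satisfies Assumptions (A1)–(A5) of Ref. 1, if (A5) is read for each stepsize separately, as the introduction there indicates. It violates the conclusion of Theorem 4.1 of that paper. The proof there takes from (A5) a compact set $\mathcal C$ of laws and then chooses $a$ in terms of $\mathcal C$, although $\mathcal C$ may depend on $a$. Our example does not contradict the version in which tightness is assumed uniformly in $a$.

We turn to the limit law itself. Assume (H2), let $\eta_b$ be the Gibbs law of $U$, and fix a compact $K\subset Q$. Let $\Phi:R^d\times K\to R$ vanish for $|x|\ge r_0$, with $\Phi$ and its first two $x$-derivatives jointly continuous. Put
$$\nu_p(dx)\propto e^{\Phi(x,p)}\eta_b(dx),\qquad \bar h=h_0+\tfrac12b^2\nabla_x\Phi.$$
Then $\nu_p$ is the invariant law of (2) with drift $\bar h$. For large $L$ and $p=(a,b)\in K$, consider

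$$X_{k+1}=X_k+\alpha h(X_k)+\sqrt\alpha\,bW_k,\qquad \alpha=a/L^2,\quad h=-\nabla(U+V_L). \tag{16}$$

The function $V_L$ must not depend on $p$. Write $\kappa=1/\log L$.

**Lemma 4.1.** For large $L$ there are smooth functions $V_L$ and maps $\psi=\psi_{L,p}:R^d\to R^d$, all supported in $|x|\le r_0+1$, such that
$$|\nabla^iV_L|\le\kappa L^i\quad(i=0,1,2),\qquad |\psi|\le\kappa/L,\qquad \mathrm{Lip}(\psi)\le\kappa.$$
Moreover, with $Z(x)=x+\psi(x)$, one step of (16) from $x$ satisfies

$$Z(X_1)-Z(x)=\alpha\bar h(x)+\sqrt\alpha\,bW_0+\xi+\alpha\varrho(x). \tag{17}$$

Here $E_x\xi=0$, $|\xi|\le C\kappa\sqrt\alpha(1+|W_0|)$, and $\gamma_L:=\sup_{x,p}|\varrho(x)|\to0$.

**Proof.** Fix $\gamma>0$. There are $J$ and smooth maps $u^1,\dots,u^d:R^d\to R^J$, supported in $|x|\le r_0+1$, such that

$$\Big|\sum_ju_j^i(x)^{m_j}f_j(p)-\tfrac12ab^2\partial_i\Phi(x,p)\Big|\le a\gamma\quad\text{on }R^d\times K. \tag{18}$$

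Indeed, Lemma 3.3 and a partition of unity in $x$ give such an approximation with continuous coefficients $t_j^i(x)$ in place of $u_j^i(x)^{m_j}$. Mollifying their $m_j$th roots gives (18).

Put $u_j^{i,L}=L^{-1/m_j}u_j^i$ and
$$V_L(x)=\sum_iv(u^{i,L}(x),Lx_i),\qquad \psi_i(x)=L^{-1}\chi(u^{i,L}(x),Lx_i).$$
Let $\omega=L^{-1/\max_{j\le J}m_j}$. The $C^2$ norms of the $u^{i,L}$ are $O(\omega)=o(\kappa)$. With (7), this gives the bounds on $V_L$ and $\psi$. The variable $\xi=\psi(X_1)-E_x\psi(X_1)$ then has the stated properties, and (17) defines a nonrandom $\varrho(x)$.

Let $|x|\le r_0+3$ and $u=u^{i,L}(x)$. The $i$th coordinate of (16) reads
$$L(X_1)_i=Y+\frac aL\big(h_0(x)_i+O(\omega)\big),\qquad Y=Lx_i+ag(u,Lx_i)+\sqrt s\,(W_0)_i.$$
Also $E|X_1-x|=O(1/L)$. By (7), replacing $L\psi_i(X_1)$ by $\chi(u,Y)$ costs $O(\omega/L)$ in mean. Hence (6) gives
$$\alpha^{-1}E_x[Z_i(X_1)-Z_i(x)]=h_0(x)_i+\frac La\,c(u,p)+O(\omega).$$
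Lemma 3.2 and (18) show that $|\varrho_i(x)|\le\gamma+o(1)$, uniformly in these $x$ and in $p\in K$.

For $|x|>r_0+3$ we have $h(x)=\bar h(x)$, $\psi(x)=0$, and $|x+\alpha h(x)|\ge r_0+2$ when $L$ is large. Chebyshev's inequality gives
$$|\varrho(x)|=\alpha^{-1}|E_x\psi(X_1)|\le b^2d\kappa/L.$$

Thus, for each $\gamma$, all the bounds hold for large $L$ with $\gamma_L\le2\sqrt d\,\gamma$. Letting $\gamma$ decrease sufficiently slowly with $L$ proves the lemma. □

**Theorem 4.2.** Assume (H2), and let $K$, $\nu_p$, and $V_L$ be as above. For large $L$, the recursion (16) is stable for all $p\in K$, and for any initial laws
$$\lim_{L\to\infty}\ \sup_{p\in K}\ \limsup_{n\to\infty}D(\nu_p\|\mathcal L(X_n))=0.$$
At the same time, $\|V_L\|_\infty\to0$ and $\sup_{p\in K}\alpha\,\mathrm{Lip}(h)\to0$.

**Proof.** The last sentence follows from Lemma 4.1. Below, constants do not depend on $L$ or on $p\in K$. By compactness, it suffices to prove the limit along sequences $L\to\infty$ with $p=p_L\to p_*$.

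*Step 1. Stability and weak convergence.* Let $w\ge0$ be smooth, zero on $|x|\le r_0+1$, and equal to $|x|^2$ for large $|x|$. Its Hessian is bounded, and its gradient vanishes on the support of $V_L$. For large $L$, (H2) gives
$$\alpha^{-1}\mathcal Aw\le\langle\nabla w,h_0\rangle+C(1+\alpha|h|^2)\le C'-\langle x,\nabla U\rangle.$$
By (F3), the invariant laws $\pi_{L,p}$ exist and form a tight family.

Let $\varphi\in C_c^\infty$. By (17) and Taylor's formula,
$$\alpha^{-1}\mathcal A(\varphi\circ Z)-\tfrac12b^2\Delta\varphi-\langle\bar h,\nabla\varphi\rangle\to0$$
uniformly on compact sets. Gaussian tail bounds give the same convergence outside a large ball. Integrating against $\pi_{L,p}$ and using (F4), we obtain $\pi_{L,p_L}\to\nu_{p_*}$ weakly.

*Step 2. A divergence bound.* Let $P$ be the kernel of (16), let $m=\lceil1/\alpha\rceil$, and let $\mathcal W_2$ denote the quadratic Wasserstein distance. We claim that, uniformly over compactly supported laws $\mu$,

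$$D(\nu_p\|\mu P^m)\le C\,\mathcal W_2(\nu_p,\mu)^2+o(1). \tag{19}$$

Let $Y(\cdot)$ be a stationary solution of $dY=\bar h(Y)dt+b\,dW$, and write $Y_k=Y(k\alpha)$. Couple $X_0'\sim\mu$ optimally with $Y_0$, independently of $W(\cdot)$. Define
$$X_{k+1}'=X_k'+\alpha h(X_k')+\int_{k\alpha}^{(k+1)\alpha}\big(b\,dW(t)+\beta(t)\,dt\big).$$
With $j=m-k$ and $e_k=Z(X_k')-Y_k$, the control on this interval is
$$\beta(t)=\begin{cases}\bar h(Y(t))-\bar h(X_k')-e_k/(j\alpha),&j\ge2,\\ \bar h(Y(t))-h(X_k')-(X_k'-Y_k)/\alpha,&j=1.\end{cases}$$
Then $X_m'=Y_m$. Apply (F5) conditionally on $(X_0',Y_0)$. Since measurable maps do not increase divergence,

$$D(\nu_p\|\mu P^m)\le\frac1{2b^2}E\int_0^{m\alpha}|\beta|^2dt. \tag{20}$$

Put $\mathcal E_k=E|e_k|^2$. On the $k$th interval, $E|Y(t)-Y_k|^2\le C\alpha$. Also $|X_k'-Y_k|\le|e_k|+\kappa/L$, $|h-\bar h|\le C\kappa L$, and $j\alpha\le2$. Since $\bar h$ is Lipschitz uniformly in $p$,

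$$E|\beta(t)|^2\le C\Big(\alpha+\frac{\mathcal E_k}{j^2\alpha^2}+\frac{\kappa^2}\alpha1\{j=1\}\Big). \tag{21}$$

For $j\ge2$, apply (17) to the uncontrolled step from $X_k'$, and use $\mathrm{Lip}(\psi)\le\kappa$ to account for the control. This gives
$$e_{k+1}=(1-1/j)e_k+\xi_k+z_k,\qquad |z_k|\le\alpha\gamma_L+\kappa\int_{k\alpha}^{(k+1)\alpha}|\beta|\,dt,$$
where $\xi_k$ is centered given the past and $E|\xi_k|^2\le C\kappa^2\alpha$. Consequently,
$$\mathcal E_{k+1}\le(1-1/j)^2\mathcal E_k+\frac{\mathcal E_k}{8j}+(8j+2)E|z_k|^2+2E|\xi_k|^2.$$
Divide by $j-1\ge j/2$ and use (21). For large $L$,
$$\frac{\mathcal E_{k+1}}{j-1}\le\frac{\mathcal E_k}j-\frac{\mathcal E_k}{2j^2}+C\Big(\alpha^2\gamma_L^2+\alpha^3+\frac{\kappa^2\alpha}j\Big).$$
Summing over $k\le m-2$ yields
$$\frac1\alpha\sum_{k<m}\frac{\mathcal E_k}{(m-k)^2}\le C(\mathcal E_0+\gamma_L^2+\alpha+\kappa^2\log m).$$
Here $\kappa^2\log m\to0$ and $\mathcal E_0\le2\mathcal W_2(\nu_p,\mu)^2+o(1)$. With (20) and (21), this proves (19).

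*Step 3. Conclusion.* Let $\mu_n$ be the law of $X_n$ conditioned on $|X_n|\le R$. Then $\mathcal L(X_{n+m})\ge\Pr(|X_n|\le R)\,\mu_nP^m$ as measures, so
$$D(\nu_p\|\mathcal L(X_{n+m}))\le-\log\Pr(|X_n|\le R)+C\,\mathcal W_2(\nu_p,\mu_n)^2+o(1).$$
Let $n\to\infty$ and then $L\to\infty$. By (F2) and Step 1, the right side tends to
$$-\log\nu_{p_*}(|x|\le R)+C\,\mathcal W_2\big(\nu_{p_*},\nu_{p_*}(\,\cdot\mid|x|\le R)\big)^2.$$
This tends to zero as $R\to\infty$. □

**Corollary 4.2.** Assume (H2). Let $K\subset Q$ be compact and $\delta>0$. Each of the following can be achieved for all large $L$ by some $V_L\in C_c^\infty$ with $\|V_L\|_\infty<\delta$.

(i) Given a weakly continuous family $(\mu_p)_{p\in K}$ of laws on $R^d$, the limit law $\pi_{L,p}$ of (16) is within Prohorov distance $\delta$ of $\mu_p$ for every $p\in K$.

(ii) Given a continuous $G:K\to[0,\infty)$, we have $|D(\eta_b^L\|\pi_{L,p})-G(p)|<\delta$ for every $p\in K$. Here $\eta_b^L$ is the Gibbs law of $U+V_L$.

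**Proof.** (i) The family $(\mu_p)$ is tight. Project it onto a large ball and mollify, obtaining laws $\mu_p'$. Put $\nu_p=(1-\epsilon)\mu_p'+\epsilon\eta_b$ with $\epsilon$ small. This family has the form required in Theorem 4.2, and can be made uniformly as close to $(\mu_p)$ as desired. Apply that theorem with initial law $\pi_{L,p}$, and then Pinsker's inequality.

(ii) Fix a nonzero $\varphi\in C_c^\infty$. The function
$$\theta\mapsto\log\int e^{\theta\varphi}d\eta_b-\theta\int\varphi\,d\eta_b$$
increases strictly from $0$ to $\infty$ on $[0,\infty)$, and is continuous in $(\theta,b)$. So there is a continuous $\theta(p)$ for which $\Phi=\theta(p)\varphi$ gives $D(\eta_b\|\nu_p)=G(p)$.

Since $V_L\to0$ uniformly, we have $\eta_b^L\le C\nu_p$, and $D(\eta_b^L\|\nu_p)\to G(p)$ uniformly on $K$. With $D_L=D(\nu_p\|\pi_{L,p})$, Pinsker's inequality gives
$$|D(\eta_b^L\|\pi_{L,p})-D(\eta_b^L\|\nu_p)|\le C\int\Big|\log\frac{d\nu_p}{d\pi_{L,p}}\Big|\,d\nu_p\le C\big(D_L+\sqrt{2D_L}\big).$$
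The right side tends to zero uniformly by Theorem 4.2. □

**Remark 4.1.** A disconnected set of stable stepsizes already occurs for an elementary potential. For $m=3$, two iterations of (9) give
$$F_3(s)=\tfrac14(\rho_1^2-\rho_1-4\rho_1\rho_2-2\rho_2)=-\frac1{8\cosh(s/2)}.$$
Let $U$ be smooth and equal to $r^{1/4}+r^{-1/4}(\sin r+\frac12\sin2r)$ for $r=|x|\ge1$. Lemmas 3.2 and 3.4, with $J=1$ and $u(r)=-\max(r,1)^{-1/4}$, give
$$\mathcal Aw(x)=\frac a8\,r^{-3/4}\Big(\frac{a^2}{\cosh(ab^2/2)}-2+o(1)\Big).$$
By Lemma 2.2, the chain is stable if $a^2<2\cosh(ab^2/2)$ and transient under the opposite strict inequality. For $b=1$, it is stable at $a=1$, transient at $a=2$, and stable again at $a=10$.

**Remark 4.2.** On compact parameter sets, much of Theorem 4.1 survives a Poincaré inequality. Given disjoint compact $S,T\subset Q$, Lemmas 3.2 and 3.3 provide $u$ with $c(u,\cdot)<0$ on $S$ and $c(u,\cdot)>0$ on $T$. Put
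$$U(x)=\lambda\sqrt{1+|x|^2}+v\big(u,\sqrt{1+|x|^2}\big).$$
For small $\lambda>0$, Lemmas 3.4 and 2.2 give stability on $S$ and transience on $T$. This potential is real analytic. Its Gibbs laws are bounded perturbations of log-concave laws, so they satisfy Poincaré inequalities.

**Remark 4.3.** In Theorem 4.2, the potential depends on the window of stepsizes. There is thus no conflict with Refs. 7–9: if $U$ is quadratic and $L$ is fixed, the bias vanishes as the stepsize tends to zero. The window, however, may span any prescribed number of halvings, and $\nu_p$ may be taken independent of $a$ throughout it. Agreement of the limit laws across such a range therefore does not show that they are close to the Gibbs law, even when every stepsize in the range is far below $1/\mathrm{Lip}(h)$.

## References

1. BORKAR, V. S., and MITTER, S. K., *A Strong Approximation Theorem for Stochastic Recursive Algorithms*, Journal of Optimization Theory and Applications, Vol. 100, pp. 499–513, 1999.
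2. GELFAND, S. B., and MITTER, S. K., *Recursive Stochastic Algorithms for Global Optimization in $R^d$*, SIAM Journal on Control and Optimization, Vol. 29, pp. 999–1018, 1991.
3. ROBERTS, G. O., and TWEEDIE, R. L., *Exponential Convergence of Langevin Distributions and Their Discrete Approximations*, Bernoulli, Vol. 2, pp. 341–363, 1996.
4. MATTINGLY, J. C., STUART, A. M., and HIGHAM, D. J., *Ergodicity for SDEs and Approximations: Locally Lipschitz Vector Fields and Degenerate Noise*, Stochastic Processes and Their Applications, Vol. 101, pp. 185–232, 2002.
5. DURMUS, A., ROBERTS, G. O., VILMART, G., and ZYGALAKIS, K. C., *Fast Langevin Based Algorithm for MCMC in High Dimensions*, arXiv:1507.02166, 2015.
6. ROBERTS, G. O., ROSENTHAL, J. S., and SCHWARTZ, P. O., *Convergence Properties of Perturbed Markov Chains*, Journal of Applied Probability, Vol. 35, pp. 1–11, 1998.
7. TALAY, D., and TUBARO, L., *Expansion of the Global Error for Numerical Schemes Solving Stochastic Differential Equations*, Stochastic Analysis and Applications, Vol. 8, pp. 483–509, 1990.
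8. VEMPALA, S. S., and WIBISONO, A., *Rapid Convergence of the Unadjusted Langevin Algorithm: Isoperimetry Suffices*, Advances in Neural Information Processing Systems, Vol. 32, 2019.
9. CHEWI, S., ERDOGDU, M. A., LI, M., SHEN, R., and ZHANG, M., *Analysis of Langevin Monte Carlo from Poincaré to Log-Sobolev*, arXiv:2112.12662, 2021.
10. MOUSAVI-HOSSEINI, A., FARGHLY, T., HE, Y., BALASUBRAMANIAN, K., and ERDOGDU, M. A., *Towards a Complete Analysis of Langevin Monte Carlo: Beyond Poincaré Inequality*, arXiv:2303.03589, 2023.
11. KONG, L., and TAO, M., *Stochasticity of Deterministic Gradient Descent: Large Learning Rate for Multiscale Objective Function*, Advances in Neural Information Processing Systems, Vol. 33, 2020.
12. REIMANN, P., *Brownian Motors: Noisy Transport Far from Equilibrium*, Physics Reports, Vol. 361, pp. 57–265, 2002.
13. KUSHNER, H. J., *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, Cambridge, Massachusetts, 1984.
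14. LAMPERTI, J., *Criteria for the Recurrence or Transience of Stochastic Process, I*, Journal of Mathematical Analysis and Applications, Vol. 1, pp. 314–330, 1960.
15. ARNAUDON, M., THALMAIER, A., and WANG, F. Y., *Harnack Inequality and Heat Kernel Estimates on Manifolds with Curvature Unbounded Below*, Bulletin des Sciences Mathématiques, Vol. 130, pp. 223–233, 2006.
16. ALTSCHULER, J. M., and CHEWI, S., *Shifted Composition III: Local Error Framework for KL Divergence*, arXiv:2412.17997, 2024.
17. MEYN, S. P., and TWEEDIE, R. L., *Markov Chains and Stochastic Stability*, Springer Verlag, London, England, 1993.
18. ETHIER, S. N., and KURTZ, T. G., *Markov Processes: Characterization and Convergence*, John Wiley, New York, New York, 1986.
19. LEHEC, J., *Representation Formula for the Entropy and Functional Inequalities*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, Vol. 49, pp. 885–899, 2013.
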